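# Vector Optimization with Variable Domination Structure: A Complexity Dichotomy for Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations are needed to satisfy approximately the first-order necessary condition for nondominated points. The objective is a smooth, possibly nonconvex map from the unit ball of $\mathbb R^n$ to $\mathbb R^m$. The domination cone is a Lipschitz function of the decision (type I) or of the outcome (type II). It ranges over a given family of solid convex cones, any two of which are joined by a Lipschitz path in the family. Let $L$ bound the Lipschitz constants and let $1/L$ be the accuracy. The number of evaluations is bounded by a polynomial in $L$, independently of $n$, if the cones lie in a common half-space, or if the problem is of type II and $m=2$. In every other case it is $L^{\Theta(n)}$ for $n\ge4$ and large $L$, even for randomized algorithms. The same alternative decides whether almost stationary points always exist on the ball of an infinite-dimensional Hilbert space. For a single real analytic field of half-spaces on the outcome space, and outcomes in the unit ball, the dividing line is Frobenius integrability.

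**Keywords** Variable domination structure · Stationary point · Oracle complexity · Convex integration

**Mathematics Subject Classification** 90C29 · 90C60 · 49J53

## 1 Introduction

In vector optimization with variable domination structure, the cone used to compare two outcomes changes from point to point. It may depend on the decision, as in [12] (type I), or on the outcome, as in [14, 26] (type II). Necessary conditions for nondominated points are available for both models (see [1, 12]). Durea, Strugariu and Tammer [13] showed that each model can be rewritten as the other in a larger space, and they derived both sets of conditions by common methods. They conclude by asking for solution procedures based on these conditions and on the relation between the two types.

For a fixed cone, descent methods reach an almost stationary point in a number of steps independent of the dimension, without any convexity (see, e.g., [15]). Descent methods have also been developed for variable cones [2, 3, 4]. Their convergence analysis typically places all the cones inside one fixed pointed cone. A single linear scalarization then decreases along the iterates. It is natural to ask what can be done when the cones vary too much for such a scalarization to exist.

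The goal of this work is to answer this question for smooth problems in the oracle model. We fix an arbitrary Lipschitz connected family of solid cones and consider the Lipschitz domination maps with values in it. Theorem 3.4 gives the following classification of the cost of finding an almost stationary point on the $n$-dimensional ball.

| | Type I | Type II |
|---|---|---|
| The cones lie in a common half-space | dimension-free | dimension-free |
| No common half-space, two criteria | exponential in $n$ | dimension-free |
| No common half-space, three or more criteria | exponential in $n$ | exponential in $n$ |

Apart from one exception, a common linear scalarization is therefore necessary for any efficient method to cover such a class. Without it, exhaustive search is optimal up to the constant in the exponent. The exception shows that the two types, although they can be rewritten as each other, are exponentially far apart for two criteria.

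The closest earlier results are lower bounds for Brouwer fixed points [19, 23], and for min-max problems [6, 7, 9]. The direct translation of such a problem into our setting uses a criterion for each variable and specially chosen cones. Here the number of criteria and the family of cones are prescribed. We borrow from [19] the idea of hiding a long path in a vector field, and from [23] the use of well separated codewords. Our oscillating corrections follow Nash [21] and Gromov's convex integration [17]. The special role of two dimensions is familiar from the integrability problem of utility theory (see [10]). The main new step is a procedure that fits a hard instance into any family without a common half-space.

The paper is organized as follows. Section 2 collects notation and classical tools. Section 3 states the main results, and Sect. 4 proves the upper bounds. Section 5 constructs vector fields whose zeros are hard to find and shows that two criteria suffice to describe descent along them. Section 6 adapts this construction to arbitrary cones and proves the lower bounds. The last section lists some open questions.

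## 2 Preliminaries

Throughout, $X$ is a real Hilbert space and $Y=\mathbb R^m$, with $m\ge2$. Both are identified with their duals. We write $B(x,\varepsilon)$ and $\overline B(x,\varepsilon)$ for open and closed balls, $\overline B_X$ for the closed unit ball, and $S_X$ for the unit sphere. For $w\neq0$, put $\widehat w:=w/\|w\|$. The derivative of $f$ is $\nabla f$. For a closed convex set $\Omega$, the normal cone is $N(\Omega,x)$ and the metric projection is $\Pi_\Omega$.

By a *cone* we mean a closed convex cone $C\ne Y$ with nonempty interior. Pointedness is not required. The positive polar of $C$ is $C^+$. Let $\mathbf d(C,C')$ be the Hausdorff distance between $C\cap\overline B_Y$ and $C'\cap\overline B_Y$. Lipschitz continuity of cone-valued maps refers to this distance. For $w\in C$ and $y^*\in C^+$, one has (see [25])

$$
d(w,C')\le \mathbf d(C,C')\|w\|,\qquad d(y^*,(C')^+)\le \mathbf d(C,C')\|y^*\|. \tag{2.1}
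$$

The second inequality implies that the set of pairs $(C,w)$ with $w\in\operatorname{int}C$ is open.

**Definition 2.1** A nonempty family $\mathcal K$ of cones is *Lipschitz connected* if any two of its members are joined by a Lipschitz path in $\mathcal K$. It has a *common weight* if $\bigcap_{C\in\mathcal K}C^+\ne\{0\}$, that is, if its members lie in a common half-space.

The range of a Lipschitz domination map on a convex set is always Lipschitz connected.

We use the following classical results. See [11] for (a), [16] for (b), and [8, 18] for (c).

**Theorem 2.2**

*(a) (Hadamard) A $C^1$ map $\Phi:Y\to Y$ whose derivatives have uniformly bounded inverses is a diffeomorphism with Lipschitz inverse.*

*(b) (Darboux) If a smooth 1-form $\omega$ on $\mathbb R^3$ satisfies $\omega\wedge d\omega\ne0$ at a point, then $\omega=dz_1+z_3\,dz_2$ in suitable coordinates centered at that point.*

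*(c) (Frobenius, Haefliger) Let $\omega$ be a nowhere vanishing real analytic 1-form on $\mathbb R^m$ with $\omega\wedge d\omega=0$. Every point has a chart in which $\omega=a\,du$, where $a>0$ and $u$ is a coordinate. Moreover, no smooth closed curve $\gamma$ satisfies $\omega(\dot\gamma)<0$ everywhere.*

## 3 A Classification

Let $\Omega:=\overline B_X$ and consider the problem

$$
\text{minimize } f(x),\ \text{ subject to } x\in\Omega .
$$

**Definition 3.1** Let $L\ge2$. An *$L$-problem over $\mathcal K$* consists of a $Y$-valued map $f$, of class $C^1$ around $\Omega$, such that $f$ and $\nabla f$ are $L$-Lipschitz on $\Omega$, and of one of the following:

(I) an $L$-Lipschitz map $K:\Omega\to\mathcal K$, in which case $P(x):=K(x)$;

(II) an $L$-Lipschitz map $Q:Y\to\mathcal K$, in which case $P(x):=Q(f(x))$.

As in [13], a point $\overline x\in\Omega$ is *locally nondominated* if

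$$
f(\overline x)-f(x)\notin P(x)\setminus(-P(x))\quad\text{for all }x\in\Omega\text{ near }\overline x .
$$

The *stationarity residual* at $x\in\Omega$ is

$$
r(x):=\min\left\{\|\nabla f(x)^*y^*+x^*\|\ \middle|\ y^*\in P(x)^+\cap S_Y,\ x^*\in N(\Omega,x)\right\}.
$$

**Remark 3.2** For these problems, the necessary conditions of [13, Theorems 4.2 and 4.6] say exactly that $r(\overline x)=0$. Indeed, extend $K$ to $X$ by composing with $\Pi_\Omega$. By (2.1),

$$
K(x)\cap\varepsilon\overline B_Y\subseteq K(x')+L\varepsilon\|x-x'\|\overline B_Y\quad\text{for all }\varepsilon>0 .
$$

So $K$ has the Aubin property around $(\overline x,0)$ with modulus zero, and its coderivative there takes no nonzero value [20, Theorem 1.44]. The same holds for $Q$. The common direction required in [13] is provided by any interior vector of $P(\overline x)$. The compactness and qualification conditions follow from the Aubin property, since $\dim Y<\infty$.

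A *query* at $x\in\Omega$ returns $f(x)$, $\nabla f(x)$ and $P(x)$. For type II, the whole map $Q$ is known in advance. Computation between queries is free.

**Definition 3.3** We denote by $q_{\rm I}(n,L)$ the least worst-case number of queries with which a randomized algorithm returns, for every $L$-problem of type I over $\mathcal K$ on $X=\mathbb R^n$, a point satisfying $r(x)\le1/L$ with probability at least $1/2$. The number $q_{\rm II}(n,L)$ is defined in the same way for type II.

Our main result is the following.

**Theorem 3.4** *Let $\mathcal K$ be a Lipschitz connected family of cones in $\mathbb R^m$.*

*(i) If $\mathcal K$ has a common weight, then $q_{\rm I}(n,L)$ and $q_{\rm II}(n,L)$ are at most $19L^4$.*

*(ii) If $m=2$, then $q_{\rm II}(n,L)\le AL^8$, where $A$ is an absolute constant.*

*(iii) If $\mathcal K$ has no common weight, there are $c,L_0>0$, depending only on $\mathcal K$, such that*

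$$
L^{cn}\le q_{\rm I}(n,L)\le L^{9n}\qquad\text{for all } n\ge4,\ L\ge L_0 .
$$

*If in addition $m\ge3$, the same bounds hold for $q_{\rm II}(n,L)$.*

*The upper bounds are attained by deterministic algorithms. The lower bounds hold even for $C^\infty$ objectives that possess a locally nondominated point, and even if a query reveals the germs of $f$ and $P$. For type II, they hold with one map $Q$ independent of $n$ and $L$.*

In particular, in case (iii) the cost is exponential in $n$ at a fixed accuracy and with fixed Lipschitz constants.

**Example 3.5** Fix $\alpha\in(0,1/6)$ and let $\mathcal K$ consist of the cones

$$
C_t:=\{w\in\mathbb R^2\mid (1-s)w_1+sw_2\ge0\ \text{ whenever } |s-t|\le\alpha\},\qquad |t-\tfrac12|\le2\alpha .
$$

They are pointed and contain $\mathbb R^2_+$. For small $\alpha$ they are as close to one another as we wish. They have no common weight, because the intervals of weights for $t=\frac12\pm2\alpha$ are disjoint. Hence type I needs exponentially many queries, while type II has a dimension-free polynomial bound. This is consistent with the reduction in [13, Remark 3.8], which increases the number of criteria.

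For analytic fields of half-spaces, we can classify each structure of type II separately.

**Theorem 3.6** *Let $\lambda:Y\to S_Y$ be real analytic. Put*

$$
Q(y):=\{w\mid\langle\lambda(y),w\rangle\ge0\},\qquad \omega:=\textstyle\sum_k\lambda_k\,dy_k .
$$

*Let $q_\lambda(n,L)$ be the number of queries in Definition 3.3 for this $Q$ and for objectives as in Definition 3.1 with $f(\Omega)\subseteq\overline B_Y$.*

*(i) If $\omega\wedge d\omega\equiv0$, then $q_\lambda(n,L)\le AL^4$.*

*(ii) Otherwise, $L^{cn}\le q_\lambda(n,L)\le L^{9n}$ for all $n\ge4$ and $L\ge L_0$.*

*The positive constants $A,c,L_0$ depend only on $\lambda$.*

In infinite dimensions, the classification becomes a criterion for existence.

**Theorem 3.7** *Let $X$ be infinite-dimensional, let $\mathcal K$ be Lipschitz connected, and fix one of the two types. The following are equivalent:*

*(a) for every $L$, every $L$-problem of this type over $\mathcal K$ satisfies $\inf_\Omega r=0$;*

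*(b) $\mathcal K$ has a common weight, or the type is II and $m=2$.*

## 4 Stationary Points by Descent and by Search

Let $\lambda:Y\to S_Y$ be continuous and put $\omega:=\sum_k\lambda_k\,dy_k$. A piecewise $C^1$ curve $\gamma$ on a compact interval is *descending* if $\omega(\dot\gamma)<0$ everywhere, one-sided derivatives included. Its *gain* is $-\int_\gamma\omega$.

**Lemma 4.1** *Suppose that $\lambda(f(x))\in P(x)^+$ on $\Omega$, that $G(x):=\nabla f(x)^*\lambda(f(x))$ is $M$-Lipschitz, and that every descending curve in $f(\Omega)$ has gain at most $\Delta$. Put*

$$
x_0:=0,\qquad x_{k+1}:=\Pi_\Omega\big(x_k-(2M)^{-1}G(x_k)\big).
$$

*Then $\min_{1\le k\le T}r(x_k)^2\le 9M\Delta/T$ for every integer $T\ge1$.*

*Proof* Put $d_k:=x_{k+1}-x_k$. We have $-G(x_k)-2Md_k\in N(\Omega,x_{k+1})$. It follows that

$$
r(x_{k+1})\le3M\|d_k\|,\qquad \langle G(x_k),d_k\rangle\le-2M\|d_k\|^2 .
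$$

Hence $\langle G(x),d_k\rangle\le-M\|d_k\|^2$ for $x\in[x_k,x_{k+1}]$. If $d_k=0$ for some $k<T$, we are done. Otherwise, the image under $f$ of the polygonal line through $x_0,\dots,x_T$ is descending. Its gain is at least $M\sum_{k<T}\|d_k\|^2$, which gives the estimate. □

The next lemma bounds the gain without using a global potential.

**Lemma 4.2** *Suppose that $\lambda$ is smooth and that there is no closed descending curve. Consider a chart onto an open convex set in which $\omega=a\,du$, where $0<a\le a_0$ and the coordinate $u$ ranges over an interval of length $l$. Then any descending curve collects a total gain of at most $a_0l$ inside this chart.*

*Proof* Let $J$ be the open set of interior times at which the curve $\gamma$ lies in the chart. The function $u\circ\gamma$ is strictly decreasing on each component of $J$.

Suppose that it takes the same value at two times $t_1<t_2$ in $J$. For small $\varepsilon>0$, we have $u(\gamma(t_2-\varepsilon))>u(\gamma(t_1+\varepsilon))$. The segment in the chart from $\gamma(t_2-\varepsilon)$ to $\gamma(t_1+\varepsilon)$ is then descending. Together with a piece of $\gamma$, it forms a closed descending curve, a contradiction.

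So $u\circ\gamma$ is injective on $J$, and $\int_J|(u\circ\gamma)'|\le l$. □

**Lemma 4.3** *Let $m=2$ and let $\lambda$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$. Every descending curve in a disc of radius $L\ge1$ has gain at most $A\Lambda L^2$, where $A$ is absolute.*

*Proof* Fix the curve. Mollifying and normalizing $\lambda$ keeps the curve descending, changes its gain arbitrarily little, and at most doubles $\Lambda$. So we may assume that $\lambda$ is smooth.

There is no closed descending curve. Otherwise, polygonal approximation gives a closed descending polygon in general position, and this contains a simple closed descending polygon. Along the latter, $\lambda$ makes an obtuse angle with the tangent. By the theorem of turning tangents, $\lambda$ has winding number $\pm1$ along it. This is impossible, since $\lambda$ vanishes nowhere in the plane.

Put $\varrho:=1/(4\Lambda)$. Given a point, choose Euclidean coordinates centered there with $\lambda(0)=(0,1)$. On $B(0,\varrho)$, the function $F:=-\lambda_1/\lambda_2$ satisfies $|F|\le1/3$ and $\|\nabla F\|\le2\Lambda$. Let $\psi(\cdot,u)$ solve

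$$
\partial_s\psi=F(s,\psi),\qquad \psi(0,u)=u .
$$

The map $(s,u)\mapsto(s,\psi(s,u))$, for $|s|,|u|<\varrho/2$, parametrizes a subset of $B(0,\varrho)$ that contains $B(0,\varrho/4)$. In this chart,

$$
\omega=\lambda_2\,\partial_u\psi\,du,\qquad 0<\partial_u\psi\le e^{\Lambda\varrho}<2 .
$$

By Lemma 4.2, the chart contributes at most $2\varrho$ to the gain. The disc is covered by $O(L^2/\varrho^2)$ such charts. □

*Proof of Theorem 3.4 (i), (ii) and Theorem 3.6 (i)* We apply Lemma 4.1 with $T=\lceil 9M\Delta L^2\rceil$ and return the iterate with the smallest residual. This uses $T+1$ queries.

If there is a common weight, take $\lambda$ constant. Then $M=L$ and $\Delta=2L$ are admissible.

For type II with $m=2$, let $\lambda(y)$ be the unit bisector of the sector $Q(y)$. It belongs to $Q(y)^+$. If $\mathbf d(C,C')=d<1/2$, each of the arcs $C\cap S_Y$ and $C'\cap S_Y$ lies within angle $\arcsin d$ of the other. Their midpoints then differ by at most this angle. Consequently, $\lambda$ is $4L$-Lipschitz. We may take $M=5L^3$ and, by Lemma 4.3, $\Delta=O(L^3)$.

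In Theorem 3.6 (i), a closed descending curve could be smoothed, contrary to Theorem 2.2 (c). Cover $\overline B_Y$ by finitely many charts as in Lemma 4.2. This gives a bound $\Delta$ depending only on $\lambda$. Also, $M=O(L^2)$. □

These arguments are valid in every Hilbert space. Letting $T\to\infty$ proves the implication (b) ⇒ (a) of Theorem 3.7.

The remaining upper bounds come from exhaustive search.

**Lemma 4.4** *For every $L$-problem on $\mathbb R^n$, a point with $r(x)\le1/L$ can be found with $L^{9n}$ queries.*

*Proof* A partition of unity gives a continuous selection $v(x)\in\operatorname{int}P(x)$. The sets

$$
\Theta(x):=\{y^*\in P(x)^+\mid\langle y^*,v(x)\rangle=1\}
$$

are nonempty, convex and uniformly bounded, and $\Theta$ has closed graph. Apply Kakutani's theorem to the map

$$
(x,y^*)\mapsto\{\Pi_\Omega(x-\nabla f(x)^*y^*)\}\times\Theta(x).
$$

After normalization, we obtain $\overline x\in\Omega$, a unit vector $y^*\in P(\overline x)^+$, and $t\in[0,L]$ such that $\nabla f(\overline x)^*y^*+t\overline x=0$. Here $t=0$ unless $\|\overline x\|=1$.

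Put $\varepsilon:=1/(4L^4)$. Query an $\varepsilon$-net of the ball and an $\varepsilon$-net of the sphere. At most $2(9L^4)^n\le L^{9n}$ points are needed. One of them, say $x$, is within $\varepsilon$ of $\overline x$ and lies on the sphere if $\overline x$ does. Since $P$ is $L^2$-Lipschitz, (2.1) gives a unit vector of $P(x)^+$ within $2L^2\varepsilon$ of $y^*$. Hence $r(x)\le(2L+2L^3)\varepsilon\le1/L$. □

The lemma also applies in Theorem 3.6 for large $L$, since there $Q$ can be replaced by the Lipschitz map $Q\circ\Pi_{\overline B_Y}$.

## 5 Hard Vector Fields

### 5.1 Encoding a Graph

A *datum* consists of the following objects:

- a number $\delta\in(0,1/16]$ and Hilbert spaces $H$ and $E\supseteq H\times H$;
- points $w_i\in H$, $i\in I$, of norm at most $1/2$ and at mutual distances at least $6\delta$, where $0\in I$ and $w_0=0$;
- a directed graph on $I$ without isolated vertices, loops allowed, in which each vertex has at most one incoming and at most one outgoing edge, and $0$ has no incoming edge.

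An *end* is a vertex $i\ne0$ that lacks an incoming or an outgoing edge.

Put $X:=E\times\mathbb C$ and write $x=(\xi,b)$, with $b=b_1+\mathbf i b_2$. Let $(\xi',\xi'')$ be the projection of $\xi$ onto $H\times H$. Define $z_i:=(w_i,w_i)$ and

$$
\begin{aligned}
\Sigma&:=\{x\mid \|\xi-z_i\|\le2\delta\text{ for some end } i\},\\
I(x)&:=\{i\in I\mid \|\xi'-w_i\|<3\delta\ \text{ or }\ \|\xi''-w_i\|<3\delta\}.
\end{aligned}
$$

The set $I(x)$ has at most two elements. It contains an end whenever $x\in\Sigma$.

**Definition 5.1** A rule that assigns to each datum a smooth map $\phi$ on $B(0,6)\subseteq X$ is *tame* if:

(a) for every $k\ge0$, one has $\|\nabla^k\phi\|\le\delta^{-A_k}$, with $A_k$ independent of the datum;

(b) the germ of $\phi$ at $x$ depends on the graph only through the edges incident with $I(x)$.

Tameness is preserved by sums, products, differentiation, and multiplication by a fixed power of $\delta$. It is also preserved by composition with a fixed smooth map whose derivatives of each positive order are bounded.

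**Proposition 5.2** *There is a tame vector field $V$ with the following properties:*

*(i) $V(x)=x$ when $\|x\|=5$;*

*(ii) $\|V(x)\|\ge\delta/2$ when $x\notin\Sigma$;*

*(iii) $V=\nabla\rho+a_1\nabla b_1+a_2\nabla b_2$ for some tame real functions $\rho,a_1,a_2$.*

*Proof* The idea is to make each path of the graph wind around an annulus in the $b$-plane, one turn for each edge.

Let $\sigma$ be the smooth step function equal to $0$ on $(-\infty,0]$, to $1$ on $[1,\infty)$, and to $e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ on $(0,1)$.

*Step 1: two planar fields.* Put

$$
R(b):=b\exp\big(-2\pi\mathbf i\,\sigma(|b|-2)\big).
$$

Then $|R(b)|=|b|$, and $R(b)=b$ unless $2<|b|<3$.

Using the principal logarithm, define

$$
\ell(b):=\begin{cases}\operatorname{Log}b-2\pi\mathbf i\,\sigma(|b|-2)&\text{if } b_2>0,\\ \operatorname{Log}b&\text{if } b_2<0.\end{cases}
$$

This function extends smoothly to $\{b_1<2\}\setminus[-3,0]$. Indeed, the extra term vanishes near the real interval $(0,2)$, and it cancels the jump of the logarithm along $(-\infty,-3)$. The cutoff

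$$
\mu(b):=1-\sigma(2-4b_1)\,\sigma(14+4b_1)\,\sigma(2-4b_2)\,\sigma(2+4b_2)
$$

vanishes on $[-\frac{13}4,\frac14]\times[-\frac14,\frac14]$ and equals $1$ outside $(-\frac72,\frac12)\times(-\frac12,\frac12)$. So $R_0:=\exp(\mu\ell)$, taken to be $1$ where $\mu=0$, is smooth on $\{b_1<2\}$. It satisfies $|R_0|\ge1/4$, and $R_0(b)=b$ for $|b|\ge4$. Moreover,

$$
R_0(b)=\begin{cases}R(b)&\text{if } b_2\ge0,\\ b&\text{if } b_2\le0,\end{cases}\qquad\text{whenever } \tfrac12\le b_1<2. \tag{5.1}
$$

Put $R_i:=R$ for $i\ne0$.

*Step 2: the field.* For an edge $(i,j)$, define

$$
z_{ij}(b):=\big(w_i+\sigma(-b_2)(w_j-w_i),\ \ w_j+\sigma(b_2)(w_i-w_j)\big).
$$

This point equals $z_i$ for $b_2\ge1$ and $z_j$ for $b_2\le-1$. Its first component is $w_i$ when $b_2\ge0$, and its second component is $w_j$ when $b_2\le0$. Therefore, for fixed $b$, the points belonging to different edges are at least $6\delta$ apart.

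Introduce

$$
\kappa(\xi):=\sigma(2-2\|\xi\|^2/\delta^2),\qquad \zeta(\xi,z):=\kappa\big((\xi-z)/2\big)\langle\xi,z\rangle,
$$

$$
\beta(b):=\sigma(2b_1-1),\qquad \chi(b):=\sigma(2|b|-3)\,\sigma(4-|b|).
$$

Thus $\kappa(\xi)=1$ for $\|\xi\|\le\delta/2$, and $\kappa(\xi)=0$ for $\|\xi\|\ge\delta$. With sums over all edges and all vertices, put

$$
\begin{aligned}
\rho&:=\tfrac12\|\xi\|^2-\chi\Big[\beta\sum_{(i,j)}\zeta(\xi,z_{ij})+(1-\beta)\sum_i\zeta(\xi,z_i)\Big],\\
W&:=b+\beta\sum_{(i,j)}\kappa(\xi-z_{ij})(R-b)+(1-\beta)\sum_i\kappa(\xi-z_i)(R_i-b),\\
V&:=(\nabla_\xi\rho,\ W).
\end{aligned}
$$

The vertex terms are zero for $b_1\ge1$, so $R_0$ is used only where it is defined.

Near any point $x$, at most one edge and one vertex contribute, and the edge is incident with $I(x)$. The formulas depend on $\xi$ only through inner products and squared norms, so the bounds on derivatives do not involve the dimension. Hence $\rho$, $W$ and $V$ are tame.

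Property (iii) holds with $a_k:=W_k-\partial\rho/\partial b_k$. All the points $z_i$ and $z_{ij}$ have norm at most $1/\sqrt2$. So $V(x)=x$ when $\|\xi\|\ge1$ or $|b|\ge4$, which gives (i).

*Step 3: proof of (ii).* Let $x\notin\Sigma$.

Suppose first that $|b|\le3/2$. Then $\nabla_\xi\rho=\xi$, so we may assume that $\|\xi\|<\delta/2$. If $b_1\le1/2$, then $W=R_0(b)$. If $b_1>1/2$, then $W=b$ by (5.1). In both cases $|W|\ge1/4$.

Suppose now that $|b|>3/2$. We may assume that $W\ne b$. We claim that there are $z\in E$ and $R'\in\mathbb C$, with $|R'|\ge1/4$, such that

$$
\nabla_\xi\rho=\xi-z,\qquad W=b+\kappa(\xi-z)(R'-b). \tag{5.2}
$$

There are four cases. The last two are exhaustive for $1/2<b_1<1$, because then $|b_2|>1$.

- If $b_1\ge1$, only an edge $(i,j)$ contributes. Since $W\neq b$, we have $\|\xi-z_{ij}\|<\delta$ and $2<|b|<3$, so $\chi=1$. Take $z=z_{ij}(b)$ and $R'=R(b)$.
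- If $b_1\le1/2$, only a vertex $i$ contributes, and $\|\xi-z_i\|<\delta$. Either $i=0$ and $z_i=0$, or $\chi=1$. Take $z=z_i$ and $R'=R_i(b)$.
- If $1/2<b_1<1$ and $b_2>1$, then $z_{ij}=z_i$ for all edges, and $R_0=R$. So $\chi=1$ and $\|\xi-z_i\|<\delta$ for some $i$. This vertex is not an end, hence it has an outgoing edge. The weights $\beta$ and $1-\beta$ add up, and (5.2) holds with $z=z_i$ and $R'=R(b)$.
- If $1/2<b_1<1$ and $b_2<-1$, then $z_{ij}=z_j$ for all edges, and $R_0=b$. No edge enters $0$. So $\chi=1$ and $\|\xi-z_j\|<\delta$ for some $j\ne0$. This vertex is not an end, hence it has an incoming edge. Now (5.2) holds with $z=z_j$ and $R'=R(b)$.

By (5.2), either $\|\nabla_\xi\rho\|\ge\delta/2$ or $W=R'$. This proves (ii). □

### 5.2 Reduction to Two Criteria

From now on, $V$ is the field just constructed, and $V\phi(x):=\nabla\phi(x)V(x)$. If $\phi$ is tame, so is $V\phi$. We approximate $V$ by a field of the Clebsch form $\nabla h_1+h_3\nabla h_2$.

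**Proposition 5.3** *There are tame real functions $g_1,g_2,\theta$ such that $|\theta|\le1$ and*

$$
Vg_1+\theta\,Vg_2\ge1\quad\text{outside }\Sigma. \tag{5.3}
$$

*Proof* For $N\ge1$, put $\varphi:=N^2b_2$ and

$$
h_1:=\rho-\frac{a_1\sin\varphi}{N}-\frac{a_2\sin2\varphi}{2N^2},\qquad
h_2:=b_1+\frac{\sin\varphi}{N},\qquad
h_3:=a_1+\frac{2a_2\cos\varphi}{N}.
$$

Using $2\cos^2\varphi=1+\cos2\varphi$ and Proposition 5.2 (iii), we obtain

$$
\nabla h_1+h_3\nabla h_2-V=\frac{2a_2\cos\varphi}{N}\nabla b_1-\frac{\sin\varphi}{N}\nabla a_1-\frac{\sin2\varphi}{2N^2}\nabla a_2 .
$$

Take for $N$ a fixed power of $1/\delta$ so large that the right-hand side has norm at most $\delta/4$. The functions $h_k$ are then tame. Outside $\Sigma$,

$$
Vh_1+h_3\,Vh_2\ge\|V\|\big(\|V\|-\delta/4\big)\ge\delta^2/8 .
$$

Let $\Lambda$ be a fixed power of $1/\delta$ that bounds $|h_3|$. Put $g_1:=8\delta^{-2}h_1$, $g_2:=8\delta^{-2}\Lambda h_2$ and $\theta:=h_3/\Lambda$. □

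### 5.3 From a Descent Field to a Lower Bound

The next lemma says that a tame problem is hard whenever $-V$ is a descent field for it outside $\Sigma$.

**Lemma 5.4** *Let $f$ and $h$ be tame, with $f$ taking values in $Y$. Let $Q$ be a fixed Lipschitz map from the target space of $h$ to $\mathcal K$, and put $P:=Q\circ h$. Suppose that, for a constant $A$ independent of the datum,*

$$
\langle y^*,Vf(x)\rangle\ge\delta^A\quad\text{for all } x\in\overline B(0,5)\setminus\Sigma,\ \ y^*\in P(x)^+\cap S_Y. \tag{5.4}
$$

*Then there are $A',c,L_0>0$ with the following properties.*

*(i) For every datum, $f(5\,\cdot)$ and $P(5\,\cdot)$ form an $L$-problem of type I with $L=\delta^{-A'}$. If $h=f$, it is also an $L$-problem of type II. Its residual satisfies $r(x)>1/L$ whenever $5x\notin\Sigma$.*

*(ii) For $n\ge4$ and $L\ge L_0$, solving these problems on $\mathbb R^n$ in the sense of Definition 3.3 requires at least $L^{cn}$ queries. This holds even if queries reveal germs and the graph is a single path through all vertices.*

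*Proof* (i) The Lipschitz bounds follow from tameness. By Proposition 5.2 (i), $\langle x^*,V(5x)\rangle\ge0$ for $x^*\in N(\Omega,x)$. Pair the vector in the definition of $r(x)$ with $V(5x)$. By (5.4),

$$
r(x)\ge5\delta^A/\|V(5x)\|\quad\text{if }5x\notin\Sigma .
$$

Since $V$ is tame, a sufficiently large $A'$ works.

(ii) Put $\delta:=L^{-1/A'}$ and $k:=\lfloor(n-2)/2\rfloor$, so that $k\ge n/5$. Take $H=\mathbb R^k$ and $E=\mathbb R^{n-2}$. Let $(w_i)$ be a maximal $6\delta$-separated subset of $\overline B(0,1/2)$ containing $0$. Comparing volumes gives $|I|\ge(12\delta)^{-k}$. Choose the graph uniformly among the directed paths that start at $0$ and visit every vertex. Its only end is its last vertex.

By averaging over the random choices of the algorithm, it suffices to consider a deterministic algorithm that succeeds with probability at least $1/2$ on this distribution. To *inspect* a vertex means to learn its incident edges. By Definition 5.1 (b), a query can be answered with two inspections. If $x$ is the output, we also inspect $I(5x)$. By (i), a successful run with $q$ queries inspects the end within $2q+2$ inspections.

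Suppose that the first $t-1$ inspections miss the end. The revealed edges divide $I$ into at least $|I|-2(t-1)$ directed fragments, counting single vertices. Conditionally on the answers, the fragment containing $0$ comes first and the others are in uniformly random order. The next inspection therefore hits the end with probability at most $1/(|I|-2t+1)$. Summing, the first $\lfloor|I|/8\rfloor$ inspections hit it with probability at most $1/6$.

Hence $2q+2>|I|/8$. For $L_0$ large, this gives $q\ge\delta^{-k/2}\ge L^{n/(10A')}$. □

## 6 Lower Bounds Using Corrugations

It remains to obtain (5.4) with cones from a prescribed family. The cones may be very narrow. For type II, they must also be determined by the value of $f$ alone.

### 6.1 Hard Paths

In this subsection, $m\ge3$.

**Definition 6.1** A continuous path $u:J\to S_Y$, on a compact interval $J$, is *hard* if the following holds for every $\eta>0$. There are a tame map $f$, and a uniformly continuous map $\tau:Y\to J$ and a constant $A$ independent of the datum, such that

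$$
\|Vf\|\ge\delta^A,\qquad \big\|\widehat{Vf}-u(\tau(f))\big\|\le\eta\qquad\text{on }\overline B(0,5)\setminus\Sigma. \tag{6.1}
$$

By mollification, we may always take $\tau$ smooth, with bounded derivatives of each order. If $u\circ\varsigma$ is hard for some continuous map $\varsigma$ between compact intervals, then $u$ is hard. In particular, hardness is invariant under reparametrization, and a path with a hard subpath is hard.

If the polygonal line through $p_0,\dots,p_k$ avoids the origin, we denote its radial projection onto $S_Y$ by $[p_0,\dots,p_k]$. Multiplying the vertices by positive numbers only reparametrizes this path.

We begin with planar paths. For them, a spare coordinate can record the parameter of the path.

**Lemma 6.2** *If $p,q$ are linearly independent, then $[p,q,-p-q]$ is hard.*

*Proof* Define the injective linear map $T:\mathbb R^2\to Y$ by $T(-1,-1)=p$ and $T(2,0)=q$. Then $T(-1,1)=-p-q$. Our path can be parametrized as the radial projection $u(\vartheta)$ of $T(\cos\vartheta,\sin\vartheta)$, for $\vartheta\in J:=[-3\pi/4,3\pi/4]$.

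Let $g:=(g_1,g_2)$ be given by Proposition 5.3. Outside $\Sigma$, the vector $Vg$ belongs to

$$
Z:=\{(s,t)\in\mathbb R^2\mid s+|t|\ge1\}.
$$

Points of $Z$ have norm at least $1/\sqrt2$ and principal argument in $J$. By cutting off in the angle and near the origin, we find a smooth function $\phi$ on $\mathbb R^2$, with bounded derivatives of each order, that equals the principal argument on $Z$.

Choose a unit vector $e$ orthogonal to $p$ and $q$. Put

$$
f:=N\,Tg+\phi(Vg)\,e,\qquad \tau(y):=\Pi_J\big(\langle e,y\rangle\big).
$$

Outside $\Sigma$, the vector $u(\tau(f))$ is the direction of $T(Vg)$, and

$$
Vf=N\,T(Vg)+V\big(\phi(Vg)\big)\,e .
$$

The norm of $T(Vg)$ is bounded below by a positive constant. The last term is tame and does not depend on $N$. So (6.1) holds when $N$ is a sufficiently large fixed power of $1/\delta$. □

The next lemma is the key step. It replaces an edge by a detour, using a diffeomorphism of the outcome space.

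**Lemma 6.3** *Suppose that $\langle\nu,p_i\rangle>0$ for $i=0,1,2$ and some $\nu\in Y$. If $[p_0,p_2,\dots,p_k]$ is hard, then so is $[p_0,p_1,p_2,\dots,p_k]$.*

*Proof* Rescale so that $\langle\nu,p_i\rangle=1$ for $i=0,1,2$. Parametrize the two polygonal lines backwards, by maps $v,v':[-1,1]\to Y\setminus\{0\}$, as follows. On $[-1,0]$ they coincide and run from $p_k$ to $p_2$. On $[0,1]$, we put $v(t):=(1-t)p_2+tp_0$, while $v'$ runs from $p_2$ through $p_1$ to $p_0$.

Let $\varepsilon\in(0,1)$. Below, the constants in $O(\cdot)$ depend only on $\nu$ and the vertices. Define a continuous function $\varsigma(t,s)$, of period $1$ in $s$, by

$$
\varsigma(t,s):=\begin{cases}t&\text{if } t\le0,\\ \min\big\{1,\max\{0,(t-2|s|)/\varepsilon\}\big\}&\text{if } t\ge0,\end{cases}\qquad |s|\le\tfrac12 .
$$

For $t\ge0$, it equals $0$ on a fraction $1-t$ of the period, and $1$ on a fraction at least $t-\varepsilon$. Hence

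$$
\overline v(t):=\int_0^1v'(\varsigma(t,s))\,ds=v(t)+O(\varepsilon)\quad\text{for all } t\in[-1,1].
$$

The function $v'(\varsigma(t,s))-\overline v(t)$ is continuous and has mean zero in $s$. It is orthogonal to $\nu$ and vanishes for $t\le0$. Approximate it uniformly within $\varepsilon$ by a smooth, periodic, $\nu^\perp$-valued function $\gamma$ with mean zero in $s$. Then $\Gamma(t,s):=\int_0^s\gamma(t,s')\,ds'$ is smooth and periodic in $s$.

Consider the shears

$$
T(t,s)w:=w+\langle\nu,w\rangle\gamma(t,s).
$$

Their inverses are $w\mapsto w-\langle\nu,w\rangle\gamma(t,s)$, so $T$ and $T^{-1}$ have norm $O(1)$. Since $\langle\nu,v(t)\rangle=1$ for $t\ge0$, and $\gamma=O(\varepsilon)$ for $t\le0$, we have

$$
T(t,s)v(t)=v'(\varsigma(t,s))+O(\varepsilon). \tag{6.2}
$$

Let $f$ and $\tau$ satisfy (6.1) for the path $\widehat v$ with tolerance $\varepsilon$, where $\tau$ is smooth with bounded derivatives. Put

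$$
\Phi(y):=y+N^{-1}\Gamma\big(\tau(y),N\langle\nu,y\rangle\big).
$$

Choose $N$, independently of the datum, so large that

$$
\big\|\nabla\Phi(y)-T\big(\tau(y),N\langle\nu,y\rangle\big)\big\|\le\varepsilon\quad\text{for all } y\in Y. \tag{6.3}
$$

For small $\varepsilon$, the inverses $\nabla\Phi(y)^{-1}$ exist and have norm $O(1)$. By Theorem 2.2 (a), $\Phi$ is a diffeomorphism with Lipschitz inverse. We may therefore define

$$
f':=\Phi\circ f,\qquad \tau'(\Phi(y)):=\varsigma\big(\tau(y),N\langle\nu,y\rangle\big).
$$

The map $f'$ is tame and $\tau'$ is uniformly continuous.

On $\overline B(0,5)\setminus\Sigma$, the vector $Vf$ is a positive multiple of $v(\tau(f))+O(\varepsilon)$. By (6.2) and (6.3), $Vf'=\nabla\Phi(f)\,Vf$ is a positive multiple of $v'(\tau'(f'))+O(\varepsilon)$. Its norm is at least a fixed positive multiple of $\|Vf\|$. Since $v'$ stays away from the origin and $\varepsilon$ is arbitrary, the radial projection of $v'$ is hard. □

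**Proposition 6.4** *Let $k\ge3$ and $p_0+\dots+p_k=0$. Put $s_i:=p_0+\dots+p_i$. If $s_{i-1},p_i,p_{i+1}$ are linearly independent for $1\le i\le k-2$, then $[p_0,\dots,p_k]$ is hard.*

*Proof* Put $u_i:=[s_i,p_{i+1},\dots,p_k]$ for $0\le i\le k-2$. Consecutive vertices are linearly independent, so these paths are defined. The three vertices of $u_{k-2}$ sum to zero, so this path is hard by Lemma 6.2.

Suppose that $u_i$ is hard, with $i\ge1$. The vectors $s_i,p_i,p_{i+1}$ are linearly independent, so some linear functional is positive on all three. By Lemma 6.3, $[s_i,p_i,p_{i+1},\dots,p_k]$ is hard. This is a subpath of $u_{i-1}$, because $s_i/2$ is the midpoint of $s_{i-1}$ and $p_i$. So $u_{i-1}$ is hard. By downward induction, $u_0$ is hard. □

**Proposition 6.5** *Let $\mathcal K$ be Lipschitz connected and without a common weight. Then there are a Lipschitz path $(C_t)_{t\in J}$ in $\mathcal K$, a hard path $u:J\to S_Y$, and $\eta>0$ such that*

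$$
\overline B(u(t),2\eta)\subseteq C_t\quad\text{for all } t\in J .
$$

*Proof* The convex hull of $\bigcup_{C\in\mathcal K}\operatorname{int}C$ is open and invariant under positive scaling. It lies in no half-space, so it equals $Y$. Hence finitely many vectors $v_l\in\operatorname{int}C^l$, with $C^l\in\mathcal K$, contain the origin in the interior of their convex hull.

Choose a Lipschitz path $(C'_t)_{t\in[0,1]}$ in $\mathcal K$ and parameters $t_l$ with $C'_{t_l}=C^l$. The set

$$
\mathcal O:=\{(t,w)\in[0,1]\times Y\mid w\in\operatorname{int}C'_t\}
$$

is relatively open and has nonempty convex fibers over $[0,1]$. It is therefore connected, and so polygonally connected. Take a polygonal line in $\mathcal O$ that has all the points $(t_l,v_l)$ among its vertices.

Let $p_0,\dots,p_k$ be the $Y$-components of its vertices. The origin is interior to their convex hull. So $k\ge m\ge3$, and $\sum_i\alpha_ip_i=0$ for some numbers $\alpha_i>0$. Perturb $p_0,\dots,p_{k-1}$ slightly, and adjust $p_k$ to preserve this relation. The line remains in $\mathcal O$. For a generic perturbation, the vectors $\alpha_ip_i$ satisfy the assumptions of Proposition 6.4. Thus $[p_0,\dots,p_k]$ is hard.

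The two components of the line now give the paths $C_t$ and $u(t)$, with $u(t)\in\operatorname{int}C_t$. Compactness gives $\eta$. □

### 6.2 Problems of Type II

*Proof of Theorem 3.4 (iii) for type II* Let $m\ge3$, and take $C_t$, $u$ and $\eta$ from Proposition 6.5. Choose $f$ and a Lipschitz map $\tau$ satisfying (6.1). Define

$$
Q(y):=C_{\tau(y)} .
$$

This map is Lipschitz and independent of the datum. On $\overline B(0,5)\setminus\Sigma$, we have $\overline B(\widehat{Vf},\eta)\subseteq Q(f)$. Therefore

$$
\langle y^*,Vf\rangle\ge\eta\|Vf\|\quad\text{for all } y^*\in Q(f)^+\cap S_Y,
$$

and (5.4) holds.

We next insert locally nondominated points. Fix $v\in\operatorname{int}Q(0)$. For each end $i$, put $x_i:=(z_i,0)$ and $\psi_i(x):=\sigma(2-2\|x-x_i\|^2/\delta^2)$. Replace $f$ by

$$
f+\sum_{i\text{ an end}}\psi_i\cdot\big(\|\cdot-x_i\|^2v-f\big).
$$

The new map is tame and differs from the old one only in the interior of $\Sigma$. So (5.4) persists. For $x\ne x_i$ close to $x_i$,

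$$
f(x_i)-f(x)=-\|x-x_i\|^2v\in-\operatorname{int}Q(f(x)).
$$

The last set is disjoint from $Q(f(x))$. Hence $x_i$ is locally nondominated.

The lower bound now follows from Lemma 5.4 with $h=f$, and the upper bound from Lemma 4.4. □

### 6.3 Problems of Type I

We use nonpointed product cones, as in [13, Remark 3.8]. Here one additional criterion is enough.

*Proof of Theorem 3.4 (iii) for type I* Let $m\ge2$. The family $\{C\times\mathbb R\mid C\in\mathcal K\}$ in $\mathbb R^{m+1}$ is Lipschitz connected and has no common weight. Since $m+1\ge3$, the preceding construction applies to it. We obtain a tame map $h=(f,f_{m+1})$ and a Lipschitz structure of the form $y\mapsto Q(y)\times\mathbb R$, with $Q(y)\in\mathcal K$.

Put $K:=Q\circ h$. Since $(C\times\mathbb R)^+=C^+\times\{0\}$, the pair $(f,K)$ satisfies (5.4). It has the same locally nondominated points as the problem in $\mathbb R^{m+1}$, because the last criterion does not affect domination. Lemmas 5.4 and 4.4 complete the proof. □

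### 6.4 Half-Spaces and Infinite Dimensions

*Proof of Theorem 3.6 (ii)* By analyticity, $\omega\wedge d\omega\ne0$ at some interior point of $\overline B_Y$. Restrict $\omega$ to a three-dimensional affine subspace through that point on which this remains true. Theorem 2.2 (b) gives a smooth map $\Psi$, from a neighborhood of $0\in\mathbb R^3$ into $\overline B_Y$, that pulls $\omega$ back to $dz_1+z_3\,dz_2$.

Take $g_1,g_2,\theta$ from Proposition 5.3 and put

$$
f:=\Psi(\varepsilon^2g_1,\ \varepsilon g_2,\ \varepsilon\theta).
$$

Here $\varepsilon$ is a fixed power of $\delta$, so small that the argument stays in a fixed compact subset of the domain of $\Psi$. Then $f$ is tame and takes values in $\overline B_Y$. Outside $\Sigma$,

$$
\langle\lambda(f),Vf\rangle=\varepsilon^2(Vg_1+\theta\,Vg_2)\ge\varepsilon^2 .
$$

This is (5.4). Apply Lemmas 5.4 and 4.4 with the structure $Q\circ\Pi_{\overline B_Y}$. □

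*Proof of Theorem 3.7* The implication (b) ⇒ (a) was proved in Sect. 4. Suppose that (b) fails. Write $X=H\times H\times\mathbb C$, with $H$ infinite-dimensional. Take $\delta=1/16$, $w_0=0$ and $w_i=e_i/2$ for $i\ge1$, where $(e_i)$ is an orthonormal sequence. Let the graph be the infinite path $0\to1\to2\to\cdots$.

This graph has no end, so $\Sigma=\emptyset$. By Lemma 5.4 (i), the problem constructed in Sect. 6.2 or Sect. 6.3 satisfies $r>1/L$ on all of $\Omega$. □

**Remark 6.6** It is known that a Lipschitz vector field on an infinite-dimensional ball can point outward on the boundary and stay bounded away from zero [5]. Theorem 3.7 determines when this phenomenon occurs for problems with finitely many criteria and prescribed cones.

## 7 Conclusions

For smooth problems on a ball, we determined which Lipschitz connected families of solid cones admit efficient procedures based on the first-order conditions of [13]. For type I, such procedures exist exactly when the cones have a common weight. The same holds for type II with at least three criteria. With two criteria and type II, a projected gradient method always has a dimension-free polynomial bound.

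These are worst-case statements over nonconvex objectives and over all Lipschitz structures with values in the family. They leave room for efficient methods under convexity, or for a particular structure. Theorem 3.6 classifies individual structures only when they are analytic fields of half-spaces. It remains open to do so for individual fields of pointed cones, and for smooth integrable fields of half-spaces that admit closed descending curves. We have also not determined the best constant in the exponent of $L^{\Theta(n)}$.
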